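# Pivot and Cut: data-independent termination bounds for 0-1 mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The Pivot, Cut, and Dive method of Eckstein and Nediak seeks a feasible solution of a 0-1 mixed-integer program by pivoting to local minima of a concave merit function. It is known to terminate when the LP relaxation is bounded. We show that boundedness is unnecessary once ties in pivoting are broken lexicographically. We then replace the recursive diving layer by cuts valid for the 0-1 points of the current simplex cone, and bound the number of rounds of cuts in terms of the number $p$ of 0-1 variables alone. Suppose the merit function applies the same function to each variable, and take the worst case over all instances and restart vertices. The best possible bound for such cuts is then $M^p$, up to a polynomial factor, if that function is piecewise linear with $M$ pieces. It is superexponential otherwise, and is $2^{\Theta(p^2)}$ in the quadratic case. A weighted merit function, together with a rule for merging cuts, gives the optimal bound $2^p-1$.

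**Keywords** Integer programming · Simplex pivot · Merit function · Finite termination

We consider the search for a feasible solution to a 0-1 mixed-integer program

$$\min\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad \mathbf A\mathbf x=\mathbf b,\quad \mathbf l\le\mathbf x\le\mathbf u,\quad x_i\in\{0,1\}\ \ \forall i\in I, \tag{1}$$

where $\mathbf x\in\mathbb R^n$, $I=\{1,\dots,p\}$, and $l_i,u_i\in\{0,1\}$ for $i\in I$. The data are real, and the other bounds may be infinite. Let $P$ be the feasible region of the linear programming (LP) relaxation, and let $Z=\{\mathbf x:\mathbf x_I\in\{0,1\}^p\}$. We assume that $P$ contains no line, which can be arranged by splitting free variables.

Eckstein and Nediak (2007) approach this problem by *rounding*: simplex pivots reduce a concave merit function that vanishes on $Z$. When rounding fails, they either add a convexity cut (Tuy 1964; Balas 1971; Glover 1973) or, if that cut is too shallow, *dive* by calling their method recursively with a block of variables fixed. Their main result, Proposition 1.13, is that the method terminates if $P$ is bounded. The proof is by compactness, and no bound on the number of cuts is stated. They introduce diving because they doubt that termination can be proved for convexity cuts alone.

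Related local search methods also need safeguards. Porembski (2001) modifies Tuy's cuts to obtain finite convergence in concave minimization over polytopes. The finite heuristics of Lazić et al. (2016) rely on diving into subproblems. Closest to our approach, Niu and You (2021) cut at local minima of $\sum_i\min\{x_i,1-x_i\}$, the merit function of the feasibility pump of Fischetti et al. (2005). Their cut requires a fractional merit value. In the remaining case they use lift-and-project cuts, and they note in their Remark 8 that the algorithm may need infinitely many iterations.

Finite pure cutting plane methods go back to Gomory (1963). They include those of Orlin (1985), Balas et al. (1993), Neto (2012), Conforti et al. (2018) and Lee (2026). These methods cut at optimal solutions for one fixed linear objective. If the vertex to be cut may be prescribed, about $2^p$ cuts suffice to decide feasibility, by the lexicographic scan of Conforti et al. A rounding heuristic is less orderly: its linearized objective changes from vertex to vertex, and it may restart anywhere after a cut.

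We ask what can be guaranteed *whichever* local minima the search visits. Assuming throughout a lexicographic tie-breaking rule, we prove the following.

- Pivot, Cut, and Dive with "ratio" rounding terminates whether or not $P$ is bounded (Proposition 1.3). Its number of cuts, however, cannot be bounded in terms of $p$ (Example 3.3).
- Diving can be replaced by cuts derived from the current simplex cone. For every merit function, rounding then fails at most $2^{p^2+1}$ times, regardless of the data and the number of continuous variables (Proposition 1.4).
- For the feasibility pump's merit function, cuts computable in $O(p)$ operations reduce this bound to $(p+1)^22^p$ (Proposition 1.5). With geometric weights and merging of cuts it becomes $2^p-1$, which is optimal (Propositions 1.6 and 3.1).
- For merit functions $\sum_i\phi(x_i)$, cuts derived from the current cone, and arbitrary restarts, the best possible base of the exponential is exactly the number of linear pieces of $\phi$. For quadratic $\phi$, the exponent $p^2$ has the right order (Theorem 3.9).

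These bounds count rounds of cuts rather than pivots. They are guarantees for an unrestricted local search, and do not improve on the running time of complete enumeration.

Section 1 develops the method and the upper bounds, and Sect. 2 discusses its implementation. Section 3 constructs worst-case instances.

## 1 Mathematical structure of the method

A *merit function* is a sum $\psi(\mathbf x)=\sum_{i\in I}\phi_i(x_i)$, where each $\phi_i:\mathbb R\to\mathbb R$ is concave, vanishes at 0 and 1, and is positive in between. Unlike Eckstein and Nediak, we do not require differentiability.

Given $\bar{\mathbf x}\in P$, let $g_i$ be the right derivative of $\phi_i$ at $\bar x_i$ if $\bar x_i<1$, and the left derivative if $\bar x_i=1$. The vector $\mathbf g\in\mathbb R^p$ satisfies

$$\psi(\mathbf x)\le\psi(\bar{\mathbf x})+\mathbf g^\top(\mathbf x_I-\bar{\mathbf x}_I)\qquad\forall\,\mathbf x. \tag{2}$$

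Moreover, $g_i>0$ if $\bar x_i=0$, and $g_i<0$ if $\bar x_i=1$.

### 1.1 Rounding with lexicographic tie-breaking

The *current relaxation* is the intersection of $P$ with the cuts added so far. The slacks of the cuts are affine functions of $\mathbf x$, so we regard all sets as lying in $\mathbb R^n$. A feasible basis with nonbasic index set $J$ determines a vertex $\bar{\mathbf x}$, linearly independent edge directions $\boldsymbol\xi^{(j)}$, and a cone

$$K=\Big\{\bar{\mathbf x}+\sum_{j\in J}t_j\boldsymbol\xi^{(j)}:\ t_j\ge0\Big\} \tag{3}$$

containing the current relaxation. Here $t_j$ is the displacement of nonbasic variable $j$ from its bound. We count bound flips as pivots.

Write $\succeq$ for the lexicographic order. With $\mathbf g$ evaluated at $\bar{\mathbf x}$, define the linear map

$$\Lambda(\mathbf x)=(\mathbf g^\top\mathbf x_I,\ x_1,\dots,x_p).$$

We call the basis *terminal* if $\Lambda(\boldsymbol\xi^{(j)})\succeq\mathbf 0$ for all $j\in J$. A *rounding* is any finite sequence of primal pivots ending either at a point of $Z$ (a *success*) or at a terminal basis with $\bar{\mathbf x}\notin Z$ (a *failure*). Our upper bounds use no other property of the pivots.

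The ratio method of Eckstein and Nediak pivots on columns with $\mathbf g^\top\boldsymbol\xi^{(j)}_I<0$. When there are none, it *probes* the adjacent bases for a lower value of $\psi$. We assume it has an anti-cycling device, and complete it as follows.

**Tie-breaking rule** If probing finds no improvement and the basis is not terminal, minimize $\Lambda$ lexicographically by primal pivots, using the rule of Bland (1977). As soon as the vertex changes or the basis is terminal, resume the ratio method.

**Lemma 1.1** *With the tie-breaking rule, the ratio method produces a rounding from any feasible basis.*

*Proof* Fix $\mathbf g$. For small $\delta>0$, the sign of $\sum_{i\in I}(g_i+\delta^i)\xi_i$ equals the lexicographic sign of $\Lambda(\boldsymbol\xi)$ for every edge direction of every basis. Hence the tie-breaking pivots are those of Bland's rule for an ordinary LP, and do not cycle. Each entering direction has $\boldsymbol\xi_I\ne\mathbf 0$, so its step is finite. At a terminal basis, the ratio method either leaves the vertex by probing or stops. Thus only finitely many consecutive pivots occur at one vertex.

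By (2), every change of vertex lexicographically decreases $(\psi(\mathbf x),x_1,\dots,x_p)$. No vertex can therefore recur. □

If the $\phi_i$ are strictly concave, as in the experiments of Eckstein and Nediak, the rule is invoked only at degenerate bases. Indeed, a positive step along a direction with $\mathbf g^\top\boldsymbol\xi_I=0$ and $\boldsymbol\xi_I\neq\mathbf 0$ would lower $\psi$, and probing would find it.

**Lemma 1.2** *At a terminal basis, every $\mathbf x\in K$ satisfies $\Lambda(\mathbf x)\succeq\Lambda(\bar{\mathbf x})$. If also $\mathbf x_I=\bar{\mathbf x}_I$, then in (3) we have $t_j=0$ whenever $\boldsymbol\xi^{(j)}_I\ne\mathbf 0$.*

*Proof* We have $\Lambda(\mathbf x)-\Lambda(\bar{\mathbf x})=\sum_jt_j\Lambda(\boldsymbol\xi^{(j)})$. A sum of lexicographically nonnegative vectors is lexicographically nonnegative, and vanishes only if every term does. □

### 1.2 Diving on unbounded relaxations

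We recall what Pivot, Cut, and Dive does after a failure, for continuously differentiable $\phi_i$. Let

$$C=\Big\{\mathbf x:\ \sum_{i\in I}\min\{x_i\phi_i'(0),\,(x_i-1)\phi_i'(1)\}\ge0\Big\}.$$

Let $\hat J$ index the rays $\bar{\mathbf x}+t\boldsymbol\xi^{(j)}$ that leave $C$, and let $\hat t_j$ be the step at which ray $j$ does so. The *convexity cut* is $\sum_{j\in\hat J}t_j/\hat t_j\ge1$, rewritten in terms of $\mathbf x$. The *depth* of a cut $\boldsymbol\alpha^\top\mathbf x\ge\beta$ is $(\beta-\boldsymbol\alpha^\top\bar{\mathbf x})/\|\boldsymbol\alpha\|$.

The method also finds disjoint sets $Q_0,Q_1\subseteq I$, whose union contains the index of a fractional variable, such that the *vertex cut*

$$\sum_{i\in Q_0}x_i+\sum_{i\in Q_1}(1-x_i)\ge1 \tag{4}$$

has depth at least a fixed $d^*>0$. If the convexity cut is at least as deep as (4), it is added. Otherwise the method calls itself with the variables in $Q_0$ fixed at 0 and those in $Q_1$ fixed at 1, and adds (4) if that call finds no solution. It then rounds again, unless the relaxation is empty.

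**Proposition 1.3** *With the rounding of Lemma 1.1, Pivot, Cut, and Dive finds a point of $P\cap Z$ or proves that none exists in finitely many steps, whether or not $P$ is bounded.*

*Proof* We use induction on the number of unfixed 0-1 variables. If there are none, the claim is immediate. Otherwise every recursive call fixes a further variable, so it terminates with a correct answer. All cuts added by the present call are therefore valid. It remains to show that they are finite in number.

Let $P^0$ be the relaxation on entry and $R$ its recession cone. Every $\mathbf r\in R$ has $\mathbf r_I=\mathbf 0$. We claim that every added cut satisfies $\boldsymbol\alpha^\top\mathbf r=0$ for all $\mathbf r\in R$. This is clear for vertex cuts.

Consider a convexity cut, and suppose the claim holds for all earlier cuts. Then $\bar{\mathbf x}+\mathbf r$ belongs to the current relaxation, and hence to $K$. By Lemma 1.2, its representation (3) uses only directions with $\boldsymbol\xi^{(j)}_I=\mathbf 0$. These rays never leave $C$. The left-hand side of the cut thus has the same value at $\bar{\mathbf x}+\mathbf r$ as at $\bar{\mathbf x}$, proving the claim.

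Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $R$. Since $P^0$ is the sum of a polytope and $R$, the set $\Pi P^0$ is bounded. Let the $k$th cut have normal $\boldsymbol\alpha^k$ and be generated at $\bar{\mathbf x}^k$. For $k'>k$, the point $\bar{\mathbf x}^{k'}$ satisfies that cut, so

$$d^*\|\boldsymbol\alpha^k\|\le(\boldsymbol\alpha^k)^\top(\bar{\mathbf x}^{k'}-\bar{\mathbf x}^k)\le\|\boldsymbol\alpha^k\|\,\|\Pi\bar{\mathbf x}^{k'}-\Pi\bar{\mathbf x}^k\|.$$

Here $\boldsymbol\alpha^k\neq\mathbf 0$, because the cut separates the two points. A bounded set contains only finitely many points at mutual distances of at least $d^*$. □

### 1.3 Cutting without diving

A *corner cut* is a linear inequality valid for $K\cap Z$. Convexity cuts are corner cuts, as is any other cut that relies only on the current cone and the 0-1 conditions. We call the following nonrecursive procedure *Pivot and Cut*.

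1. If the current relaxation is empty, stop: (1) is infeasible.
2. Choose any feasible basis and perform a rounding from it. On success, return the solution.
3. Add finitely many corner cuts from the terminal basis, and go to step 1.

A *cut rule* specifies the cuts in step 3. Let $N_\psi$ be the least $N$ for which some cut rule guarantees at most $N$ failures on every instance with $p$ 0-1 variables, for all choices in step 2. When every $\phi_i$ equals the same function $\phi$, we write $N_\phi(p)$.

The current vertex satisfies all earlier cuts, so a cut that it violates is new. To bound $N_\psi$, it therefore suffices to exhibit a fixed finite list of inequalities that contains a violated corner cut at every failure.

**Proposition 1.4** *Every merit function satisfies $N_\psi\le2^{p^2+1}$.*

*Proof* Let $\mathcal H$ consist of the closed half-spaces of $\mathbb R^p$ whose boundary contains $p$ affinely independent 0-1 points. Then $|\mathcal H|\le2\cdot(2^p)^p$. At a failure, put

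$$S=\{\mathbf v\in\{0,1\}^p:\ (\mathbf g^\top\mathbf v,\mathbf v)\succeq\Lambda(\bar{\mathbf x})\}.$$

This set is nonempty, since $\bar{\mathbf x}_I$ is a convex combination of 0-1 points. By Lemma 1.2, it contains $\mathbf x_I$ for every $\mathbf x\in K\cap Z$. As $\bar{\mathbf x}_I$ is fractional, the lexicographic inequality is strict for every $\mathbf v\in S$. Strictness is preserved by convex combinations, so $\bar{\mathbf x}_I\notin\operatorname{conv}S$.

We now show that $\operatorname{conv}S$ is an intersection of members of $\mathcal H$. If its dimension is $p-r$, adjoin $r$ further 0-1 points to obtain a set with a full-dimensional convex hull $Q$. The facet inequalities of $Q$ belong to $\mathcal H$. Omitting any one adjoined point leaves a set that spans a hyperplane containing $S$, and both sides of this hyperplane belong to $\mathcal H$. A point of $Q$ lying on all $r$ such hyperplanes gives weight zero to the adjoined points, so it lies in $\operatorname{conv}S$.

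Some member of $\mathcal H$ therefore contains $S$ but not $\bar{\mathbf x}_I$, and this is the required cut. □

We do not claim that this cut can be found in polynomial time. The cuts of the next two subsections are explicit.

### 1.4 Piecewise-linear merit functions

Suppose that $\phi_i$ has $M_i$ linear pieces on $[0,1]$, so that there are at most $\prod_iM_i$ possible vectors $\mathbf g$. For each of them, fix a finite set $V(\mathbf g)$ containing $\mathbf g^\top\mathbf v$ for all $\mathbf v\in\{0,1\}^p$. Fix also a number $\theta=\theta(\mathbf g)>0$ such that distinct elements of $V(\mathbf g)$ differ by at least $\theta$.

At a failure, let $\beta$ be the least element of $V(\mathbf g)$ with $\beta\ge\mathbf g^\top\bar{\mathbf x}_I$. It exists because a linear function attains its maximum over the cube at a 0-1 point. Let $q\in I$ be the first index with $\bar x_q$ fractional. We add

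$$\mathbf g^\top\mathbf x_I\ge\beta\qquad\text{if }\mathbf g^\top\bar{\mathbf x}_I<\beta, \tag{5}$$

$$\mathbf g^\top\mathbf x_I+\theta\Big(x_q+\sum_{i<q:\ g_i>0}x_i\Big)\ge\beta+\theta\qquad\text{if }\mathbf g^\top\bar{\mathbf x}_I=\beta. \tag{6}$$

For the feasibility pump's merit function, with $V(\mathbf g)$ a range of integers, (5) is the cut used by Niu and You (2021). Inequality (6) is a lexicographic cut of the kind used by Neto (2012) and Conforti et al. (2018). Such a cut ordinarily depends on the values $\bar x_1,\dots,\bar x_{q-1}$. Here they are determined by the signs of $\mathbf g$, which saves a factor of order $2^p$ in the count below.

**Proposition 1.5** *With the cuts (5–6), Pivot and Cut has at most*

$$(p+1)\,\max_{\mathbf g}|V(\mathbf g)|\ \prod_{i\in I}M_i$$

*failures. In particular:*

(a) *If all slopes are integers of absolute value at most $W$, the sets $V(\mathbf g)$ can be chosen so that there are at most $(p+1)(pW+1)\prod_iM_i$ failures and each cut takes $O(p)$ arithmetic and rounding operations.*

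(b) *If $\phi$ has $M$ pieces with arbitrary real slopes, then $N_\phi(p)\le(p+1)^{M+1}M^p$.*

*Proof* Let $\mathbf x\in K\cap Z$. Then $\mathbf g^\top\mathbf x_I\in V(\mathbf g)$, so Lemma 1.2 gives $\mathbf g^\top\mathbf x_I\ge\beta$. Thus (5) is a violated corner cut in the first case.

Now suppose that $\mathbf g^\top\bar{\mathbf x}_I=\beta$. For $i<q$, we have $g_i>0$ exactly when $\bar x_i=0$. The left-hand side of (6) at $\bar{\mathbf x}$ is therefore $\beta+\theta\bar x_q<\beta+\theta$.

If $\mathbf g^\top\mathbf x_I>\beta$, then $\mathbf g^\top\mathbf x_I\ge\beta+\theta$, and $\mathbf x$ satisfies (6). Otherwise, Lemma 1.2 gives $\mathbf x_I\succeq\bar{\mathbf x}_I$. The first index $i$ at which these vectors differ has $i\le q$ and $x_i>\bar x_i$. Hence $x_i=1$, and either $i=q$ or $\bar x_i=0$. Again $\mathbf x$ satisfies (6).

Each cut is determined by $\mathbf g$, by $\beta$, and by one of $p+1$ alternatives: either (5), or (6) with a value of $q$. This proves the general bound.

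For (a), take $\theta=1$ and let $V(\mathbf g)$ consist of the integers in the range of $\mathbf g^\top\mathbf x_I$ over the cube, so that $\beta=\lceil\mathbf g^\top\bar{\mathbf x}_I\rceil$. For (b), note that $\mathbf g^\top\mathbf v$ is determined by how many times each of the $M$ slopes occurs in the sum. It thus takes at most $(p+1)^M$ values. □

For $\phi(x)=\min\{x,1-x\}$, part (a) gives at most $(p+1)^22^p$ failures, and all variable coefficients in the cuts lie in $\{-1,0,1,2\}$.

### 1.5 Vertex cuts without recursion

Eckstein and Nediak need a dive to establish that a vertex cut is valid. For a suitably weighted merit function, the failure itself establishes this. We use the familiar link between superincreasing weights and lexicographic order; see Gupte (2016). Let

$$\psi(\mathbf x)=\sum_{i\in I}w_i\min\{x_i,1-x_i\},\qquad w_i=3^{p-i}. \tag{7}$$

For a 0-1 string $s=s_1\cdots s_m$ with $0\le m\le p$, define

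$$\Delta_s(\mathbf x)=\sum_{i\le m:\ s_i=0}x_i+\sum_{i\le m:\ s_i=1}(1-x_i).$$

The *cut of $s$* is the vertex cut $\Delta_s(\mathbf x)\ge1$. It excludes exactly the 0-1 vectors that begin with $s$. By *merging*, we mean adding the cut of $s$ whenever those of $s0$ and $s1$ are both present, as long as this yields a new cut. Merged cuts are valid, although they need not be corner cuts.

**Proposition 1.6** *For the merit function (7), at every failure one can find in $O(p)$ arithmetic operations a string whose cut is a violated corner cut. With these cuts, Pivot and Cut has at most $2^{p+1}-2$ failures. With merging, it has at most $2^p-1$.*

*Proof* Put $s_i=0$ and $y_i=x_i$ if $g_i>0$. Otherwise put $s_i=1$ and $y_i=1-x_i$. Then $0\le\bar y_i\le1/2$ for all $i$. By Lemma 1.2, all points of $K$ satisfy

$$\sum_iw_iy_i\ge\sum_iw_i\bar y_i=\psi(\bar{\mathbf x})>0. \tag{8}$$

Let $m\ge0$ be least with $\sum_{i>m}w_i<\psi(\bar{\mathbf x})$; then $1\le m\le p$. By (8), no point of $K\cap Z$ has $y_1=\dots=y_m=0$. So the cut of $s_1\cdots s_m$, namely $\sum_{i\le m}y_i\ge1$, is a corner cut.

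Minimality of $m$ gives $\psi(\bar{\mathbf x})\le\sum_{i\ge m}w_i<\frac32w_m$. Dividing by $w_m$ yields $3\sum_{i<m}\bar y_i+\bar y_m<\frac32$, and so

$$\sum_{i\le m}\bar y_i<\tfrac12+\tfrac23\bar y_m\le\tfrac56.$$

The cut is therefore violated. There are $2^{p+1}-2$ nonempty strings, which gives the first bound.

Now suppose that we merge. If all vectors beginning with a string $s$ have been excluded, then the cut of some prefix of $s$, possibly $s$ itself, is present. This follows by downward induction on the length of $s$. On the cube, the cut of a prefix of $s$ implies the cut of $s$. Hence each violated cut excludes a new 0-1 vector, and after $2^p-1$ failures at most one vector remains.

If none remains, the cut of the empty string, $0\ge1$, is present. If $\mathbf v$ remains, no prefix of $\mathbf v$ has been cut, so the cut of $v_1\cdots v_{m-1}(1-v_m)$ is present for each $m$. On the cube, these cuts read $|x_m-v_m|\le\sum_{i<m}|x_i-v_i|$ and force $\mathbf x_I=\mathbf v$. In neither case can rounding fail again. □

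## 2 Implementation issues

### 2.1 Choice of merit function

The weights in (7) have $O(p)$ bits, and call for exact arithmetic when $p$ is large. Proposition 1.5(a) uses only small integers, and can also approximate a smooth merit function. For example, interpolate $4x(1-x)$ at the multiples of $1/M$, where $M\ge2$, and scale by $M/4$. The slopes are then $M-1,M-3,\dots,1-M$, and there are at most $(p+1)(pM+1)M^p$ failures.

### 2.2 Other cuts and pivots

The proofs of Propositions 1.4–1.6 require only that the cuts named there be retained. Convexity cuts and other valid inequalities may be added and removed between roundings. Likewise, any finite procedure may supply the starting basis in step 2. One such procedure is the "sum" method of Eckstein and Nediak, which includes a multiple of $\mathbf c^\top\mathbf x$ in the merit function. Our bounds apply to it if it is followed by a rounding for $\psi$ itself.

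### 2.3 Continuing to optimality

After a success with $\bar{\mathbf x}_I=\mathbf v$, one can minimize $\mathbf c^\top\mathbf x$ over $\{\mathbf x\in P:\mathbf x_I=\mathbf v\}$, record the result, add $\Delta_{\mathbf v}(\mathbf x)\ge1$, and continue. There are at most $2^p$ successes, and the failure bounds of Propositions 1.4 and 1.5 hold for the entire run. The resulting algorithm solves (1), or shows it to be infeasible or unbounded.

## 3 Worst-case instances

Each instance below is a polytope in $[0,1]^p$ with no 0-1 point, put in the form (1) by adding slack variables. We identify $\mathbf x$ with $\mathbf x_I$. The number of constraints is not polynomially bounded. We take $\mathbf c=\mathbf 0$, so every feasible basis is a possible outcome of reoptimizing the LP.

### 3.1 A bound for all merit functions

We begin with a cropped cube, a standard example in cutting plane theory; see Chvátal et al. (1989).

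**Proposition 3.1** *Allow step 3 to add any inequalities valid for those points of $K\cap Z$ that satisfy the earlier cuts. There is an instance on which every run, for every merit function, has at least $2^p-1$ failures.*

*Proof* Let $P=\{\mathbf x\in[0,1]^p:\Delta_{\mathbf v}(\mathbf x)\ge1/3\ \ \forall\,\mathbf v\in\{0,1\}^p\}$. For $\mathbf v\ne\mathbf v'$ we have $\Delta_{\mathbf v}+\Delta_{\mathbf v'}\ge1$ on the cube. So at each failure, the constraint of at most one $\mathbf v$ is tight; mark that $\mathbf v$.

By induction, every unmarked 0-1 point satisfies all cuts. Indeed, it satisfies the bounds, the earlier cuts, and the constraints of all other 0-1 points, so it belongs to the current cone $K$.

After at most $2^p-2$ failures, two points remain unmarked. Their midpoint lies in $P$ and satisfies all cuts. Another rounding is therefore needed, and it fails. □

The cuts allowed here include merged cuts, so the last bound of Proposition 1.6 is exact.

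### 3.2 Polytopes with many flat local minima

To obtain larger bounds, we construct many local minima such that a corner cut at one cannot remove another. The idea resembles the hiding sets of Kaibel and Weltge (2015), except that each minimum has its own set of 0-1 points.

Let $p,N\ge2$, and let $\mathbf x^1,\dots,\mathbf x^N\in(0,1)^p$ be points where $\psi$ is differentiable and takes a common value $\psi^*$. Define

$$\mathbf g^k=\nabla\psi(\mathbf x^k),\qquad S_k=\{\mathbf v\in\{0,1\}^p:(\mathbf g^k)^\top(\mathbf v-\mathbf x^k)>0\}.$$

**Lemma 3.2** *Suppose that $(\mathbf g^k)^\top(\mathbf x^{k'}-\mathbf x^k)>0$ for all $k\ne k'$. For each $k$, fix vectors $\mathbf d^k_1,\dots,\mathbf d^k_p$ that sum to zero and span the orthogonal complement of $\mathbf g^k$. For every sufficiently small $\epsilon>0$, there is a polytope $P\subset(0,1)^p$ such that:*

(a) *Each $\mathbf x^k$ is a nondegenerate vertex of $P$. Its cone $K_k$ has edge directions $\mathbf d^k_j+\epsilon\mathbf g^k$ and contains $S_k$.*

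(b) *The minimizers of $\psi$ over $P$ are exactly $\mathbf x^1,\dots,\mathbf x^N$.*

*Proof* Put $\boldsymbol\xi^k_j=\mathbf d^k_j+\epsilon\mathbf g^k$. Any vector $\mathbf r$ can be written as $\sum_j\lambda_j\mathbf d^k_j+\rho\,\mathbf g^k$ with $\sum_j\lambda_j=0$, and then

$$\mathbf r=\sum_{j=1}^p\Big(\lambda_j+\frac{\rho}{p\epsilon}\Big)\boldsymbol\xi^k_j.$$

Thus the $\boldsymbol\xi^k_j$ form a basis. Let $K_k$ be the cone they span at $\mathbf x^k$. If $(\mathbf g^k)^\top\mathbf r>0$, then $\rho>0$, and all the coefficients above are positive for small $\epsilon$. Hence, for small $\epsilon$, the interior of each $K_k$ contains $S_k$ and all $\mathbf x^{k'}$ with $k'\ne k$.

Since $(\mathbf g^k)^\top\boldsymbol\xi^k_j>0$, we can choose $\tau>0$ so small that every point $\mathbf x^k+\tau\boldsymbol\xi^k_j$ has merit greater than $\psi^*$, lies in $(0,1)^p$, and lies in all the cones. Let $P$ be the convex hull of these points and the $\mathbf x^k$, described by its facets. Then $P\subseteq K_k$, and the two sets coincide near $\mathbf x^k$. This proves (a).

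By concavity, the minimum of $\psi$ over $P$ is $\psi^*$, and the minimizers form a union of faces. All vertices of these faces are among the $\mathbf x^k$. At $\mathbf x^k$, the derivative of $\psi$ is positive in every nonzero feasible direction. Each such face is therefore a single point, proving (b). □

*Example 3.3* The number of cuts in Pivot, Cut, and Dive is unbounded already for $p=2$. Take $\phi(x)=4x(1-x)$, and apply Lemma 3.2 to any $N$ distinct points on the circle of radius $1/4$ about $(1/2,1/2)$.

The set $C$ is bounded. The convexity cut at $\mathbf x^k$ therefore removes from $K_k$ a triangle on which $(\mathbf g^k)^\top(\mathbf x-\mathbf x^k)=O(\epsilon)$. For small $\epsilon$, every other $\mathbf x^{k'}$ satisfies this cut strictly.

Now multiply the inequalities of $P$ by a large constant before adding slacks. Both nonbasic variables at $\mathbf x^k$ are slacks, so both steps $\hat t_j$ grow by that factor. The depth $(\hat t_1^{-2}+\hat t_2^{-2})^{-1/2}$, which is measured in the space of all variables of (1), then exceeds 1. No vertex cut has depth above 1. A run that restarts at $\mathbf x^1,\dots,\mathbf x^N$ in turn thus adds $N$ convexity cuts.

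A stronger hypothesis defeats every cut rule.

**Lemma 3.4** *If $\mathbf x^{k'}\in\operatorname{int}\operatorname{conv}S_k$ for all $k\ne k'$, then $N_\psi\ge N$. Moreover, on some instance, at least $N$ failures occur under any cut rule if every rounding ends at a global minimizer of $\psi$ over the current relaxation.*

*Proof* The hypothesis implies that of Lemma 3.2; take the resulting $P$. A nontrivial corner cut from $K_k$ holds on $S_k$, so it holds strictly at every other $\mathbf x^{k'}$.

Suppose that all failures so far have occurred at points $\mathbf x^k$, with cones $K_k$. Each unvisited $\mathbf x^{k'}$ then remains a nondegenerate vertex with cone $K_{k'}$. Its basis is terminal, and no pivot lowers $\psi$. Restarting at these points in turn gives $N$ failures, so $N_\psi\ge N$.

For the second claim, we show by induction that every cut is valid for some $S_k$ with $\mathbf x^k$ already visited, provided an unvisited point remains. In that case, Lemma 3.2(b) shows that the next failure occurs at some $\mathbf x^k$. By induction, any nontrivial earlier cut that is tight at $\mathbf x^k$ is valid for $S_k$, since cuts valid for the other sets hold strictly there. The tight facets of $P$ are also valid for $S_k$. The current cone thus contains $S_k$, and the new cuts are valid for it. Every $\mathbf x^k$ must therefore be visited before the relaxation becomes empty. □

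### 3.3 Counting slopes

We verify the hypothesis of Lemma 3.4 with a standard rounding fact.

**Lemma 3.5** *For any $\mathbf a\in\mathbb R^r$ and $\mathbf x\in[0,1]^r$, there is a random $\mathbf v\in\{0,1\}^r$ with mean $\mathbf x$ that always satisfies $|\mathbf a^\top(\mathbf v-\mathbf x)|\le\|\mathbf a\|_\infty$.*

*Proof* Write $\mathbf x$ as a convex combination of vertices of $\{\mathbf y\in[0,1]^r:\mathbf a^\top\mathbf y=\mathbf a^\top\mathbf x\}$. Each has at most one fractional coordinate. Round that coordinate up or down at random, preserving its mean. □

**Proposition 3.6** *Suppose that $\phi$ is differentiable at $\mu_1,\dots,\mu_M\in(0,1)$, where $M\ge2$, and has distinct derivatives there. Then there is a constant $D$ such that, for all $p$,*

$$N_\phi(p)\ge\frac{M^p}{(p+1)^M(pM)^D}. \tag{9}$$

*Proof* For $a\neq a'$, the quantity $\phi(\mu_a)+\phi'(\mu_a)(\mu_{a'}-\mu_a)-\phi(\mu_{a'})$ is positive. Otherwise the tangent at $\mu_a$ would also be tangent at $\mu_{a'}$. Let $\kappa$ be the least of these quantities, and put $W=\max_a|\phi'(\mu_a)|$ and $D=\lceil W/\kappa\rceil$.

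Classify the points of $\{\mu_1,\dots,\mu_M\}^p$ by the number of times each $\mu_a$ occurs. Some class has at least $M^p/(p+1)^M$ members, and $\psi$ is constant on it. At most $(pM)^D$ points differ from a given one in at most $D$ coordinates. Greedy selection, as in the Gilbert–Varshamov bound, thus yields points $\mathbf x^1,\dots,\mathbf x^N$ of the class that differ pairwise in more than $D$ coordinates, with $N$ at least the right-hand side of (9). If $N=1$, Proposition 3.1 suffices, so assume $N\ge2$.

For $k\ne k'$, equality of the merit values gives

$$(\mathbf g^k)^\top(\mathbf x^{k'}-\mathbf x^k)=\sum_{i\in I}\Big[\phi(x^k_i)+\phi'(x^k_i)(x^{k'}_i-x^k_i)-\phi(x^{k'}_i)\Big]>\kappa D\ge W.$$

Hence $(\mathbf g^k)^\top(\mathbf x-\mathbf x^k)>W$ for all $\mathbf x$ near $\mathbf x^{k'}$. Lemma 3.5, with $\mathbf a=\mathbf g^k$, expresses each such $\mathbf x$ as a convex combination of points of $S_k$. Lemma 3.4 now applies. □

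### 3.4 The quadratic merit function

To place the minima closer together, we need a rounding error much smaller than $\|\mathbf a\|_\infty$. Including powers of two among the weights makes this possible. Rothvoß and Sanità (2012) use a similar device to fill knapsacks exactly; here we must preserve the mean as well.

**Lemma 3.7** *Let $I$ be partitioned into sets $G_0,\dots,G_m$ of eight elements each and a set $F$. Suppose that $a_i=2^r$ for $i\in G_r$, and that $\sum_{i\in F}|a_i|\le2^m$. For each $\mathbf x\in[1/4,3/4]^p$, there is a random $\mathbf v\in\{0,1\}^p$ with mean $\mathbf x$ that always satisfies $|\mathbf a^\top(\mathbf v-\mathbf x)|\le1$.*

*Proof* Round the coordinates in $F$ independently, preserving their means. Then process $G_m,\dots,G_0$ in that order. Let $e$ be the sum of $a_i(x_i-v_i)$ over the coordinates already rounded. We maintain two properties: each rounded coordinate has the correct mean, so that $e$ has mean zero, and $|e|\le2^{r+1}$ just before $G_r$ is processed.

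For $i\in G_r$, put $x_i'=x_i+e/(8\cdot2^r)$, which lies in $[0,1]$. Conditionally on the earlier choices, round these eight numbers by Lemma 3.5. The mean of $v_i$ is the mean of $x_i'$, which is $x_i$. The new error is

$$e+2^r\sum_{i\in G_r}(x_i-v_i)=2^r\sum_{i\in G_r}(x_i'-v_i),$$

which is at most $2^r$ in absolute value. This maintains both properties, and for $r=0$ it proves the lemma. □

**Proposition 3.8** *For $\phi(x)=4x(1-x)$, we have $\log_2N_\phi(p)\ge p^2/64-O(p\log p)$.*

*Proof* For large $p$, set

$$h=\lfloor p/32\rfloor,\qquad f=p-8(2h+1),\qquad T=\lfloor2^{h-3}/f\rfloor.$$

Partition $I$ as in Lemma 3.7, with $m=2h$ and $|F|=f$. For each $\mathbf z\in\{0,\dots,T-1\}^F$, define $\mathbf a$ by $a_i=2^r$ on $G_r$ and $\mathbf a_F=2^{h+3}\mathbf z$. Then $\sum_{i\in F}a_i\le2^{2h}$, so that lemma applies.

Since $\|\mathbf z\|^2$ takes at most $fT^2$ values, we can select $N\ge T^{f-2}/f$ of these vectors $\mathbf a^1,\dots,\mathbf a^N$ with equal Euclidean norms. Put $\sigma=2^{-2h-3}$ and

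$$\mathbf x^k=\tfrac12\mathbf 1-\sigma\mathbf a^k\in[3/8,1/2]^p.$$

The value $\psi(\mathbf x^k)=p-4\sigma^2\|\mathbf a^k\|^2$ is independent of $k$, and $\mathbf g^k=8\sigma\mathbf a^k$. For $k\ne k'$,

$$(\mathbf a^k)^\top(\mathbf x^{k'}-\mathbf x^k)=\frac\sigma2\|\mathbf a^k-\mathbf a^{k'}\|^2\ge\frac\sigma2\,2^{2h+6}=4.$$

Every $\mathbf x$ near $\mathbf x^{k'}$ thus lies in $[1/4,3/4]^p$ and has $(\mathbf a^k)^\top(\mathbf x-\mathbf x^k)>1$. By Lemma 3.7, it belongs to $\operatorname{conv}S_k$. Lemma 3.4 gives $N_\phi(p)\ge T^{f-2}/f$. Finally, $f=p/2+O(1)$ and $\log_2T=p/32-O(\log p)$. □

### 3.5 Comparison of merit functions

We can now describe how the best termination guarantee depends on the merit function.

**Theorem 3.9** *Let $\phi:\mathbb R\to\mathbb R$ be concave, with $\phi(0)=\phi(1)=0$ and $\phi>0$ on $(0,1)$. Let $N_\phi(p)$ be the best bound on the number of failures of Pivot and Cut attainable with corner cuts, over all instances, bounded or not, and all choices of restarts and roundings. Then $2^p-1\le N_\phi(p)\le2^{p^2+1}$. Furthermore:*

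(a) *If $\phi$ is piecewise linear on $[0,1]$ with $M$ distinct slopes, there is a constant $\gamma$, depending only on $\phi$, such that $p^{-\gamma}M^p\le N_\phi(p)\le p^{\gamma}M^p$ for all $p\ge2$.*

(b) *If $\phi$ is not piecewise linear on $[0,1]$ with finitely many pieces, then $N_\phi(p)^{1/p}\to\infty$.*

(c) *If $\phi(x)=4x(1-x)$, then $N_\phi(p)=2^{\Theta(p^2)}$.*

*Proof* The general bounds are Propositions 3.1 and 1.4. For (a), combine Proposition 1.5(b) with Proposition 3.6, taking the $\mu_a$ to be the midpoints of the pieces. In case (b), the derivative of $\phi$ takes infinitely many values on $(0,1)$. Proposition 3.6 then gives $\liminf_pN_\phi(p)^{1/p}\ge M$ for every $M$. Part (c) follows from Propositions 1.4 and 3.8. □
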